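\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\title{Risk and Fairness Bounds \\ From a Single Chain of Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Donini, Oneto, Ben-David, Shawe-Taylor and Pontil that empirical risk minimization under a relaxed fairness constraint returns a model which is nearly optimal and nearly fair.
The usual proof has three parts: empirical feasibility of the best fair model, a risk bound and a fairness bound.
We replace them with one three-step chain, the textbook argument for unconstrained learning applied to the pair (risk, unfairness).
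The proof uses only the hypothesis of the theorem.
It gives the same two bounds, with confidence $1-3\delta$ in place of $1-6\delta$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A fairness requirement such as Equal Opportunity~\cite{hardt} refers to a population, while a learning algorithm can impose it only on a sample.
One therefore needs to know that a model which is accurate and fair on the sample remains so on new data.
Donini et al.~\cite[Theorem~1]{donini} proved this for Fair Empirical Risk Minimization (FERM), for any loss and any class of models with a uniform convergence bound.

In this paper we simplify the proof of their theorem.
The idea is to keep risk and unfairness together, as a point of the plane.
The best fair model meets a certain target in both coordinates.
Passing to the sample loosens the target by one error vector, passing to the FERM solution costs nothing, and returning to the population loosens the target once more.
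The resulting inequality is the theorem.
Section~\ref{sec:ferm} gives the setting and the statement, and Section~\ref{sec:proofs} of the supplementary material gives the complete proof.

Our contribution is this merging of three arguments into one.
The earlier proofs are already short, and we use the same elementary facts as they do, so the gain is in the structure of the argument and we claim no new estimate.
Section~\ref{sec:comparison} lists the steps which are removed and those which remain.

\medskip
\noindent{\bf Previous Work.}
Related proofs fall into three groups.
The first concerns Neyman--Pearson classification and contains the closest precedent.
Cannon et al.~\cite{cannon} relax the empirical constraint so that the optimal classifier satisfies it with high probability, and then control each of the two errors by uniform convergence; see also~\cite{scottnowak} and the account in~\cite[Section~3.1]{rigollet}.
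This mechanism underlies our proof too.
Conditioning on the labels to handle random class sizes is also standard there~\cite[Section~4.3]{rigollet}.
The second group applies the same mechanism to fairness: Woodworth et al.~\cite{woodworth} treat equalized odds for binary classifiers, Donini et al.~\cite{donini} treat general losses, and Oneto et al.~\cite{oneto} carry the proof of~\cite{donini} over to regression.
The third group analyzes saddle points or dual solutions of a Lagrangian~\cite{agarwal,chamon}.
In particular, Agarwal et al.~\cite[Theorem~2]{agarwal} already pay one $\delta$ for the risk and one for each conditional moment, as we do.
Finally, we borrow two familiar ideas.
The three-step pattern is that of unconstrained ERM~\cite[Lemma~4.2]{shalev}.
Viewing the objective and the constraint as one point is common in optimization~\cite[Section~5.3]{boyd}, and Scott~\cite{scott} combines the two Neyman--Pearson errors into a single scalar measure.

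\section{Fair Empirical Risk Minimization}
\label{sec:ferm}
We keep the notation of~\cite{donini}.
The sample $\D=((\boldsymbol{x}_i,s_i,y_i))_{i=1}^n$ consists of independent draws from a distribution $\mu$ on $\mathcal{X}\times\{a,b\}\times\mathcal{Y}$, where $a,b$ are the two groups and $\mathcal{Y}=\{-1,+1\}$.
Fix a class $\F$ of functions $f:\mathcal{X}\to\mathbb{R}$ and a loss $\ell:\mathbb{R}\times\mathcal{Y}\to\mathbb{R}$.
The risk $L(f)$ and the empirical risk $\hat L(f)$ are the means of $\ell(f(\boldsymbol{x}),y)$ under $\mu$ and over $\D$.

\subsection{Fairness Definitions}
For $g\in\{a,b\}$, let $\mu^{+,g}$ be $\mu$ conditioned on the event $\{y=1,s=g\}$, which is assumed to have positive probability.
Let $\D^{+,g}$ consist of the sample points in this event, and let $n^{+,g}$ be their number.
We write $L^{+,g}(f)$ and $\hat L^{+,g}(f)$ for the mean loss under $\mu^{+,g}$ and over $\D^{+,g}$.

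\begin{definition}
The unfairness and the empirical unfairness of $f$ are
\[
U(f)=\big|L^{+,a}(f)-L^{+,b}(f)\big|,\qquad
\hat U(f)=\big|\hat L^{+,a}(f)-\hat L^{+,b}(f)\big|.
\]
Following~\cite{donini}, $f$ is called $\epsilon$-fair when $U(f)\le\epsilon$.
\end{definition}
For the misclassification loss, $0$-fairness is Equal Opportunity.

\subsection{Risk and Fairness Bounds}
Given $\epsilon\ge0$, the goal is to solve
\begin{equation}
\min\big\{L(f): f\in\F,\ U(f)\le\epsilon\big\},
\label{eq:true}
\end{equation}
and FERM with tolerance $\hat\epsilon$ is the problem
\begin{equation}
\min\big\{\hat L(f): f\in\F,\ \hat U(f)\le\hat\epsilon\big\}.
\label{eq:emp}
\end{equation}
The hypothesis in~\cite{donini} is that $\F$ is \emph{learnable} with respect to $\ell$, in the following sense.
For $m$ independent draws from a data distribution, the corresponding true and empirical risks satisfy
\begin{equation}
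\sup_{f\in\F}\big|L(f)-\hat L(f)\big|\le B(\delta,m,\F)
\quad\text{with probability at least } 1-\delta,
\label{eq:uc}
\end{equation}
where $B(\delta,m,\F)\to0$ as $m\to\infty$.
The bound does not depend on the distribution; this is used in the proof in~\cite{donini} and stated explicitly in~\cite{oneto}.
We need it only for $\mu$, $\mu^{+,a}$ and $\mu^{+,b}$.\footnote{The case $n^{+,g}=0$ is left undefined in~\cite{donini}. We set $\hat L^{+,g}=0$ and $B(\delta,0,\F)=+\infty$, so that the constraint in Problem~\eqref{eq:emp} is then void. The proof covers this case as written.}

\begin{theorem}[{\cite[Theorem~1]{donini}, with $3\delta$ in place of $6\delta$}]
\label{thm:main}
Assume that $\F$ is learnable with respect to $\ell$, and put $B_0=B(\delta,n,\F)$ and $B_g=B(\delta,n^{+,g},\F)$ for $g\in\{a,b\}$.
Let $f^*$ solve Problem~\eqref{eq:true} and take $\hat\epsilon=\epsilon+B_a+B_b$.
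Then, with probability at least $1-3\delta$, every solution $\hat f$ of Problem~\eqref{eq:emp} satisfies both
\[
L(\hat f)\le L(f^*)+2B_0
\qquad\text{and}\qquad
U(\hat f)\le\epsilon+2(B_a+B_b).
\]
\end{theorem}

The proof is in Section~\ref{sec:proofs}.
The only property of $f^*$ that it uses is $\epsilon$-fairness, so any $\epsilon$-fair member of $\F$ may take its place.
It also shows that Problem~\eqref{eq:emp} is feasible on the same event.

\section{Conclusion and Future Work}
The risk and fairness bounds for FERM are the two coordinates of one inequality, which is proved in the same three steps as the bound for unconstrained ERM.
The argument extends to several groups and to other Lipschitz constraints (Section~\ref{sec:multi}).
It does rely on the empirical constraint being relaxed.
Procedures which tighten the constraint, in order to satisfy it exactly on the population, need further assumptions~\cite{rigollet}, and we leave open whether they admit an equally short analysis.

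\section*{Supplementary Material}
\appendix

\section{Proofs}
\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order $\mathbb{R}^2$ coordinatewise and put
\[
V=(L,U),\qquad \hat V=(\hat L,\hat U),\qquad
c=(L(f^*),\epsilon),\qquad \beta=(B_0,B_a+B_b).
\]
Given the index set $\{i:y_i=1,s_i=g\}$, the points of $\D^{+,g}$ are independent draws from $\mu^{+,g}$.
So Eq.~\eqref{eq:uc} holds for $\D^{+,g}$ with the bound $B_g$, conditionally and hence unconditionally.
Apply it to $\D$, $\D^{+,a}$ and $\D^{+,b}$.
Since $|U-\hat U|\le\sum_g|L^{+,g}-\hat L^{+,g}|$, with probability at least $1-3\delta$ we have $-\beta\le V-\hat V\le\beta$ on all of $\F$.
On this event,
\begin{equation}
V(f^*)\le c
\ \Longrightarrow\
\hat V(f^*)\le c+\beta
\ \Longrightarrow\
\hat V(\hat f)\le c+\beta
\ \Longrightarrow\
V(\hat f)\le c+2\beta .
\label{eq:chain}
\end{equation}
The outer implications use the bound on $V-\hat V$.
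The middle one holds because the second coordinate of $c+\beta$ is $\hat\epsilon$: both $f^*$ and $\hat f$ are then feasible for Problem~\eqref{eq:emp}, and $\hat f$ minimizes $\hat L$ among feasible models.
The first inequality in~\eqref{eq:chain} is true because $f^*$ is $\epsilon$-fair, and the last one is the theorem.
\end{proof}

\section{Comparison with Earlier Proofs}
\label{sec:comparison}
The proofs in~\cite{donini,oneto} follow the same plan as the Neyman--Pearson argument of~\cite{cannon,scottnowak}.
One shows that $f^*$ is empirically feasible, deduces the risk bound, and bounds the constraint at $\hat f$ separately.
Along the way, true and empirical quantities are compared four times.
In~\eqref{eq:chain} one comparison is made twice, and a single bound $c+\beta$ is handed from $f^*$ to $\hat f$.
Feasibility of $f^*$ and fairness of $\hat f$ come from steps which the risk bound needs anyway.
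Table~\ref{tab:steps} gives the details.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Step & In~\cite{donini,oneto} & Here \\
\hline\hline
Deviation of $\hat U$ from $U$ & triangle inequality & the same \\
Feasibility of $f^*$ & inclusion of feasible sets & contained in the first implication \\
Risk bound & six-term decomposition & first coordinate of~\eqref{eq:chain} \\
Fairness bound & separate argument & second coordinate of~\eqref{eq:chain} \\
Failure probability & tracked through each step & one union bound \\
Random group sizes & implicit & justified by conditioning \\
\hline
\end{tabular}
\caption{The steps of the two proofs. Both rest on uniform convergence, the triangle inequality and the minimality of $\hat f$. Read one coordinate at a time, \eqref{eq:chain} gives back the classical scalar estimates.}
\label{tab:steps}
\end{table}

\section{Several Groups and Other Constraints}
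\label{sec:multi}
This section is not needed for Theorem~\ref{thm:main}.
Let the sensitive variable take values in any set, and let $E_1,\dots,E_k$ be fixed events of positive $\mu$-probability, possibly overlapping.
Write $n_j$ for the number of sample points in $E_j$, and $L^j,\hat L^j$ for the true and empirical risks conditional on $E_j$.

\begin{proposition}
Let $\F$ be learnable with respect to $\ell$, and let $\Phi:\mathbb{R}^k\to\mathbb{R}$ satisfy $|\Phi(u)-\Phi(u')|\le\sum_j w_j|u_j-u'_j|$ for all $u,u'$, with weights $w_j>0$.
In Problems~\eqref{eq:true} and~\eqref{eq:emp} take
\[
U=\Phi(L^1,\dots,L^k),\qquad \hat U=\Phi(\hat L^1,\dots,\hat L^k),\qquad \hat\epsilon=\epsilon+W,
\]
where $W=\sum_j w_jB(\delta,n_j,\F)$.
With probability at least $1-(k+1)\delta$, the respective solutions $f^*$ and $\hat f$ satisfy $L(\hat f)\le L(f^*)+2B_0$ and $U(\hat f)\le\epsilon+2W$.
\end{proposition}

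\begin{proof}
Define $V$, $\hat V$ and $c$ as in Section~\ref{sec:proofs}, and let $\beta=(B_0,W)$.
Apply Eq.~\eqref{eq:uc} to $\D$ and, conditioning as before, to each of the $k$ subsamples.
By the assumption on $\Phi$, we have $-\beta\le V-\hat V\le\beta$ on $\F$ with probability at least $1-(k+1)\delta$.
The second coordinate of $c+\beta$ is again $\hat\epsilon$, so~\eqref{eq:chain} holds unchanged.
\end{proof}

For example, Equal Opportunity among $k$ groups corresponds to $\Phi(u)=\max_{i,j}|u_i-u_j|$, and equalized odds for two groups to $\Phi(u)=\max\{|u_1-u_2|,|u_3-u_4|\}$.
In both cases one can take every $w_j=1$.

\end{document}
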